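# A Randomized Regularized Exchange Method for Semi-Infinite Conic Programs with Polylogarithmically Many Subproblems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okuno, Hayashi and Fukushima proved that, under the Slater condition, their regularized explicit exchange method converges to the least-norm solution of a solvable convex semi-infinite program with conic constraints. Each inner iteration of that method requires a global search over the index set, and their theorem does not bound the number of subproblems.

We replace the search by at most $N_k$ random draws. For a problem in $n$ variables, the $k$-th outer iteration then draws $O(N_k)$ indices and solves $O((1+\log N_k)^n)$ subproblems in expectation, with constants depending only on $n$. Each subproblem has at most $n+1$ conic constraints. Under the Slater condition, the iterates converge almost surely to the least-norm solution, provided that $N_k$ grows fast enough in relation to the regularization parameter and the modulus of continuity of the data. For Hölder data on a cube and $N_{k+1}\ge 2N_k$, we determine exactly the growth needed for convergence in probability. The underlying estimate also shows that, for fixed $n$, the Random-Edge dual simplex method solves a feasible, dual nondegenerate linear program with $q$ constraints in $O(\log^n q)$ expected pivots. This matches a lower bound of Milatz.

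## 1 Introduction

We consider the semi-infinite conic program (SICP)

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& A(t)^\top x-b(t)\in C\quad\text{for all }t\in T.\end{array}\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $T\subset\mathbb R^\ell$ is nonempty and compact, $A:T\to\mathbb R^{n\times m}$ and $b:T\to\mathbb R^m$ are continuous, and $C\subsetneq\mathbb R^m$ is a closed convex cone with nonempty interior. We assume that (1.1) is solvable, and write $f^*$ for its optimal value and $x^*$ for its least-norm solution.

An explicit exchange method solves a relaxation with finitely many indices, adds a violated index, and discards indices that are no longer needed. Okuno, Hayashi and Fukushima [10] applied this scheme to $f+\frac{\varepsilon_k}{2}\|\cdot\|^2$, ending the $k$-th inner loop when no constraint is violated by more than $\gamma_k$. Their main result [10, Theorems 4.2 and 4.3] assumes the Slater condition and $\varepsilon_k,\gamma_k\to0$. It states that accumulation points are optimal, that the iterates are bounded if $\gamma_k=O(\varepsilon_k)$, and that they converge to $x^*$ if $\gamma_k=o(\varepsilon_k)$. The stopping test is a global optimization problem over $T$, and the inner loops are only shown to be finite.

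For an $\varepsilon$-strongly convex objective, Oustry and Cerulli [11] obtained a dimension-free bound of $O(1/(\varepsilon\gamma))$ iterations to reach tolerance $\gamma$. Their analysis allows deletion, but needs a global search of fixed relative accuracy. Linear convergence of an exchange method is known under nondegeneracy assumptions [4]. Global searches can be avoided by sampling. Stochastic outer approximation methods [13] do so with asymptotic guarantees, and the scenario approach [1, 8] puts all sampled constraints into one large program.

For a stored list of $q$ constraints, Clarkson's algorithm [2] needs only $O(n\log q)$ subproblems of size $O(n^2)$, but it maintains a weight for every constraint. Much less is known when a random violated constraint is added and only a basis is remembered. In linear programming this is the Random-Edge rule. Gärtner et al. [5] proved tight bounds of order $\log^2q$ pivots and $q$ draws for $n=2$. Milatz [7] proved a lower bound $\Omega(\log^nq)$ on the pivots for every fixed $n$. We know of no earlier polylogarithmic upper bound for general linear programs with $n\ge3$.

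This paper has two aims. The first is to analyze the exchange process with random indices for every $n$. We show that it reaches a point whose violated indices have measure at most $\delta$ after $O(1/\delta)$ draws and $O((1+\log(1/\delta))^n)$ exchanges in expectation. The constants depend only on $n$, and no nondegeneracy is required. The second aim is to strengthen the theorem of [10]. Theorem 4.1 obtains its conclusions almost surely, without any global search, and bounds the number of subproblems. Theorem 4.3 retains the stopping test of [10] and needs $O(\log^n(1/(\varepsilon_k\gamma_k)))$ expected subproblems per outer iteration when the data are Hölder continuous and the sampling measure is regular.

Several ingredients of the proof are known. Clarkson [2] used the fact that every better basis contains a violator of the current point. Fixing a constraint to lower the dimension appears in [6, 12], Lemma 3.2 is a variant of the Clarkson–Shor bound [3], and counting draws as well as pivots follows [5]. The new step is the potential in Proposition 3.3, which limits how often the working set can be completely renewed.

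Section 2 relates the probability of violation to its size. Section 3 analyzes the exchange method for a fixed regularization parameter, and Section 4 proves global convergence. Section 5 discusses sharpness, and Section 6 contains some remarks.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(t,\rho)$ for a closed ball, and $C^*$ for the dual cone. We also put
$$f_\varepsilon(x):=f(x)+\tfrac\varepsilon2\|x\|^2,\qquad X_t:=\{x\mid A(t)^\top x-b(t)\in C\}.$$

## 2 Violation probability for SICP

Fix $e\in\operatorname{int}C$. The set $\Sigma:=\{s\in C^*\mid s^\top e=1\}$ is nonempty and compact. Define
$$\lambda(x,t):=\max_{s\in\Sigma}s^\top\big(b(t)-A(t)^\top x\big),\qquad h(x):=\max_{t\in T}\lambda(x,t).$$
Then $h$ is convex, and $A(t)^\top x-b(t)\in-\gamma e+C$ if and only if $\lambda(x,t)\le\gamma$. Thus the stopping test of [10] is $h(x)\le\gamma_k$.

Let $\mu$ be a Borel probability measure with support $T$. The set of violated indices and the violation probability are
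$$V(x):=\{t\in T\mid x\notin X_t\},\qquad p(x):=\mu(V(x)).$$
To compare $p$ with $h$, let
$$\Delta(t,t'):=\Big(\max_{s\in\Sigma}\|s\|\Big)\max\{\|A(t)-A(t')\|,\|b(t)-b(t')\|\},$$
$$\omega(\delta):=\inf\big\{r>0\ \big|\ \mu\{t'\mid\Delta(t,t')\le r\}>\delta\text{ for every }t\in T\big\},$$
where $\inf\emptyset=\infty$. The following assumptions are in force only where stated.

**Assumption S.** There is a point $\hat x$ with $h(\hat x)<0$. This is the Slater condition.

**Assumption H.** $A$ and $b$ are Hölder continuous with exponent $\alpha\in(0,1]$, and there is $c>0$ such that $\mu(B(t,\rho))\ge c\rho^\ell$ for all $t\in T$ and $\rho\in(0,1]$.

Estimates like the next one are familiar from the scenario approach [8].

**Lemma 2.1.** *We have $\omega(\delta)\to0$ as $\delta\downarrow0$, and $\omega(\delta)=O(\delta^{\alpha/\ell})$ under Assumption H. If $p(x)\le\delta$, then $h(x)\le(1+\|x\|)\,\omega(\delta)$.*

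*Proof.* Given $r>0$, choose $\rho>0$ such that $\|t-t'\|\le2\rho$ implies $\Delta(t,t')\le r$. Cover $T$ by finitely many balls of radius $\rho$ centered in $T$. Each has positive measure, and $\omega(\delta)\le r$ whenever $\delta$ is below the least of these measures. Under Assumption H, use instead the balls $B(t,(2\delta/c)^{1/\ell})$.

Now let $p(x)\le\delta$, let $r$ be admissible in the definition of $\omega(\delta)$, and let $t\in T$. Some $t'\notin V(x)$ satisfies $\Delta(t,t')\le r$. Hence
$$\lambda(x,t)\le\lambda(x,t')+(1+\|x\|)r\le(1+\|x\|)r.\qquad\square$$

The next lemma adapts the argument of [10] to a tolerance that grows with the norm.

**Lemma 2.2.** *Suppose that Assumption S holds. Let $\varepsilon_k>0$ and $\gamma_k\ge0$ tend to zero, and suppose that for all large $k$*
$$f_{\varepsilon_k}(y^k)\le f_{\varepsilon_k}(x^*),\qquad h(y^k)\le(1+\|y^k\|)\gamma_k.\tag{2.1}$$
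*Then the following hold.*

(a) *Every accumulation point of $\{y^k\}$ solves (1.1).*

(b) *If $\gamma_k=O(\varepsilon_k)$, then $\{y^k\}$ is bounded.*

(c) *If $\gamma_k=o(\varepsilon_k)$, then $y^k\to x^*$.*

*Proof.* Passing to the limit in (2.1) gives (a).

Put $\tau:=(f(\hat x)-f^*)/|h(\hat x)|$. If $h(y)>0$, then $(1-\theta)y+\theta\hat x$ is feasible for $\theta=h(y)/(h(y)+|h(\hat x)|)$. By convexity of $f$, it follows that $f^*-f(y)\le\tau\max\{h(y),0\}$ for every $y$. Together with (2.1), this yields
$$\|y^k\|^2\le\|x^*\|^2+2\tau(1+\|y^k\|)\gamma_k/\varepsilon_k,$$
which proves (b). In case (c) it gives $\limsup\|y^k\|\le\|x^*\|$, so $x^*$ is the only accumulation point. □

## 3 Explicit exchange method with random indices

In this section $\varepsilon>0$ is fixed and $\varphi:=f_\varepsilon$. Neither Assumption S nor Assumption H is needed.

### 3.1 Algorithm

For a finite set $G\subseteq T$, consider
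$$\mathrm{CP}(\varepsilon,G)\qquad\text{Minimize }\varphi(x)\quad\text{subject to }x\in X_t\ \ (t\in G).$$
It has a unique solution $x(G)$. By uniqueness,
$$t\in V(x(G))\quad\Longrightarrow\quad\varphi(x(G\cup\{t\}))>\varphi(x(G)).\tag{3.1}$$

**Algorithm 1 (Randomized explicit exchange method)**

**Step 0.** Take an integer $N\ge1$ and a set $E^0\subseteq T$ with $|E^0|\le n$. Compute $v^0:=x(E^0)$ and set $r:=0$.

**Step 1.** Draw indices independently from $\mu$, one at a time, until an index $t\in V(v^r)$ appears. If none appears in $N$ draws, output $v^r$ and $E^r$ and stop.

**Step 2.** Compute $v^{r+1}:=x(E^r\cup\{t\})$.

**Step 3.** Choose $E^{r+1}\subseteq E^r\cup\{t\}$ with $|E^{r+1}|\le n$ and $x(E^{r+1})=v^{r+1}$. Increase $r$ by one and go to Step 1.

Step 3 is always possible. The convex sets $\{\varphi<\varphi(v^{r+1})\}$ and $X_{t'}$, $t'\in E^r\cup\{t\}$, have no common point. By Helly's theorem, at most $n+1$ of them already have no common point, and the first set must be among these.

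If Lagrange multipliers exist, as they do under Assumption S, Carathéodory's theorem allows us to rescale them so that at most $n$ are nonzero. Step 3 can then be carried out by the deletion rule of [10]. We allow any choice that depends measurably on the past. Stopping after a run of successful random tests is a standard device; see [9].

### 3.2 Expected number of draws

We argue by induction on the size of the working set. For this we need processes that have some permanent constraints and may be terminated early. Let $t_1,t_2,\dots$ be independent draws from $\mu$.

**Definition 3.1.** A *$d$-chain* consists of a fixed finite set $I\subseteq T$, a stopping time $\zeta\in\{1,2,\dots,\infty\}$, and sets $E_j\subseteq T$ with $|E_j|\le d$ for $0\le j<\zeta$. The set $E_j$ is determined by $t_1,\dots,t_j$. With $x_j:=x(I\cup E_j)$, we require the following for $1\le j<\zeta$.

- If $t_j\notin V(x_{j-1})$, then $E_j=E_{j-1}$.
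- If $t_j\in V(x_{j-1})$, then $E_j\subseteq E_{j-1}\cup\{t_j\}$ and $x_j=x(I\cup E_{j-1}\cup\{t_j\})$.

For $\delta>0$, let $\sigma(\delta)$ be the first $j<\zeta$ with $p(x_j)\le\delta$, or $\zeta$ if there is none.

Algorithm 1 without its stopping rule is an $n$-chain with $I=\emptyset$ and $\zeta=\infty$. We shall use three properties of chains.

*Restarting.* Conditionally on the past at a stopping time $\theta<\zeta$, the continuation of a $d$-chain is a $d$-chain.

*Freezing.* Let $\bar t\in E_\theta$. Replace $I$ by $I\cup\{\bar t\}$ and $E_{\theta+j}$ by $E_{\theta+j}\setminus\{\bar t\}$. Terminate when $\bar t$ first leaves the original working set or the original chain terminates. Conditionally on the past at time $\theta$, this is a $(d-1)$-chain, and its points are those of the original chain.

*Persistence.* Put $W:=V(x_0)$, and let $\theta_0$ be the time of the first draw in $W$. Then
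$$E_j\cap W\ne\emptyset\qquad(\theta_0\le j<\zeta).\tag{3.2}$$
Indeed, $\varphi(x_j)>\varphi(x_0)$ by (3.1). If $E_j$ missed $W$, then $x_0$ would be feasible for $\mathrm{CP}(\varepsilon,I\cup E_j)$, a contradiction.

We first count the points of small violation probability that a sample can define.

**Lemma 3.2.** *Fix $I$, integers $d,M\ge1$, and $\eta>0$. Let $Z_M$ be the set of distinct points $z=x(I\cup G)$ with $G\subseteq\{t_1,\dots,t_M\}$, $|G|\le d$ and $p(z)\le\eta$. Then*
$$\mathbb E|Z_M|\le2\lceil4d\eta M\rceil^d.$$

*Proof.* Put $z_i:=\mathbb E|Z_i|$, which is finite and nondecreasing in $i$. At most one point of $Z_i$ satisfies all $i$ sampled constraints, since such a point equals $x(I\cup\{t_1,\dots,t_i\})$. A point of $Z_i$ that violates $t_j$ is defined by the other $i-1$ draws, which are independent of $t_j$. The expected number of such points is therefore at most $\eta z_{i-1}$ for each $j$. Hence $z_i\le1+i\eta z_i$, and
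$$z_i\le2\quad\text{whenever }i\eta\le1/2.\tag{3.3}$$

Let $Q:=\lceil4d\eta M\rceil$. If $2d\eta>1$, then $|Z_M|\le(M+1)^d\le Q^d$. Otherwise, divide the draws into at most $Q$ blocks, each of size at most $\lfloor1/(2d\eta)\rfloor$. Every $G$ lies in a union of at most $d$ blocks. There are at most $Q^d$ such unions, and (3.3) applies to each. □

The next proposition is the main step. If an index stays in the working set for a long time, induction applies. If instead the working set is renewed, the chain soon visits one of the few points counted in Lemma 3.2. Since $\varphi$ increases, the expected number of such renewals is bounded.

**Proposition 3.3.** *For each $d\ge0$ there is $\beta_d\ge1$, depending only on $d$, such that every $d$-chain satisfies $\mathbb E\,\sigma(\delta)\le\beta_d/\delta$ for all $\delta>0$.*

*Proof.* A $0$-chain cannot survive a violated draw, so we may take $\beta_0=1$. Let $d\ge1$ and $\beta:=\beta_{d-1}$.

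It suffices to find $K$, depending only on $d$, such that
$$\mathbb E\,\sigma(\delta)\le K/\delta\qquad\text{whenever }\delta<p(x_0)\le2\delta.\tag{3.4}$$
Indeed, $\sigma(\delta')=0$ for $\delta'\ge1$. Restarting at the times $\sigma(2^i\delta)$ then gives $\mathbb E\,\sigma(\delta)\le\sum_{i\ge0}K/(2^i\delta)=2K/\delta$ in general.

Assume the condition in (3.4), so that $\delta<1$, and write $\sigma:=\sigma(\delta)$. With $W$ and $\theta_0$ as in (3.2), we have $\mu(W)\le2\delta$ and $\mathbb E\theta_0\le1/\delta$. Set
$$M_1:=\lceil8d\beta/\delta\rceil,\qquad M_2:=\lfloor1/(16\delta)\rfloor,\qquad M:=M_1+M_2,\qquad\eta:=128d\beta\delta.$$
Then $M\le10d\beta/\delta$. Define a measure on $\mathbb R$ by
$$\nu(U):=\mathbb E\,\big|\{z\in Z_M\mid\varphi(z)\in U\}\big|.$$
By Lemma 3.2,
$$\nu(\mathbb R)\le\bar\nu:=2\lceil5120\,d^3\beta^2\rceil^d.\tag{3.5}$$

Divide the draws after $\theta_0$ into consecutive windows of length $M$. Consider a window $t_{\theta+1},\dots,t_{\theta+M}$ with $\theta<\sigma$, and condition on the past at time $\theta$. Put $\theta':=\theta+M_1$. Let $Z$ be the set of Lemma 3.2 formed from the draws of this window; it has the same law as $Z_M$. Each of the following four events has conditional probability at most $1/8$.

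**(B1)** *We have $\sigma>\theta'$, and some index belongs to all of $E_\theta,\dots,E_{\theta'}$.*

Freeze each of the at most $d$ elements of $E_\theta$. On (B1), one of the resulting $(d-1)$-chains has $\sigma(\delta)>M_1$. By induction and Markov's inequality, the probability is at most $d\beta/(\delta M_1)\le1/8$.

**(B2)** *One of $t_{\theta'+1},\dots,t_{\theta+M}$ lies in $W$.*

The probability is at most $2\delta M_2\le1/8$.

**(B3)** *We have $\sigma>\theta+M$, some index belongs to all of $E_{\theta'},\dots,E_{\theta+M}$, and $p(x_j)>\eta$ for all $\theta'\le j\le\theta+M$.*

Freeze each element of $E_{\theta'}$. On (B3), one of these chains has $\sigma(\eta)\ge M_2+1$. The probability is at most $d\beta/(\eta(M_2+1))\le16d\beta\delta/\eta=1/8$.

**(B4)** *Some $z\in Z$ has $\varphi(z)\in U$, where*
$$U:=\{y>\varphi(x_\theta)\mid\nu((\varphi(x_\theta),y])\le1/8\}.$$

The set $U$ is an interval determined at time $\theta$, and $\nu(U)\le1/8$ by continuity from below. The probability is at most $\nu(U)$.

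Call the window *good* if none of these events occurs. This has conditional probability at least $1/2$.

Suppose that the window is good and $\sigma>\theta+M$. Since (B1) fails, every element of $E_\theta$ has left the working set at least once by time $\theta'$. The set $E_\theta$ is nonempty by (3.2), so an exchange has taken place. Consequently, for $\theta'\le j\le\theta+M$,
$$E_j\subseteq\{t_{\theta+1},\dots,t_{\theta+M}\},\qquad\varphi(x_j)>\varphi(x_\theta).$$

Since (B2) fails, $E_j\cap W$ can only shrink over this range of $j$. It remains nonempty by (3.2), so some index stays throughout. Since (B3) fails, some $j$ in this range has $p(x_j)\le\eta$, and therefore $x_j\in Z$. Finally, the failure of (B4) and the monotonicity of $\varphi(x_j)$ give
$$\nu\big((\varphi(x_\theta),\varphi(x_{\theta+M})]\big)>1/8.$$

These intervals are disjoint for different windows. By (3.5), at most $8\bar\nu$ good windows end before $\sigma$, so at most $8\bar\nu+1$ good windows start before $\sigma$. Each window that starts before $\sigma$ is good with conditional probability at least $1/2$. The expected number of windows starting before $\sigma$ is thus at most $16\bar\nu+2$. Hence
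$$\mathbb E\sigma\le\frac1\delta+M(16\bar\nu+2)\le\frac{1+10d\beta(16\bar\nu+2)}{\delta},$$
which proves (3.4). □

### 3.3 Expected number of subproblems

For $\delta\in(0,1]$, put
$$Y(\delta):=\big|\{1\le j\le\sigma(\delta)\mid t_j\in V(x_{j-1})\}\big|,\qquad\Lambda(\delta):=1+\lceil\log_2(1/\delta)\rceil.$$
Thus $Y(\delta)$ counts the violated draws, including one that terminates the chain.

**Proposition 3.4.** *For each $d\ge0$ there is $\kappa_d$, depending only on $d$, such that every $d$-chain satisfies $\mathbb E\,Y(\delta)\le\kappa_d\Lambda(\delta)^d$ for all $\delta\in(0,1]$.*

*Proof.* We may take $\kappa_0=1$. Let $d\ge1$, and suppose first that $p(x_0)\le2\delta$. Write $\sigma:=\sigma(\delta)$ and $W:=V(x_0)$. By Wald's identity and Proposition 3.3, the expected number of draws in $W$ up to time $\sigma$ is
$$\mu(W)\,\mathbb E\sigma\le2\beta_d.$$

Consider a violated draw $t_j\notin W$ with $j\le\sigma$. It comes after $\theta_0$, because $V(x_i)=W$ for $i<\theta_0$. Let $\theta<j$ be the last time before $j$ at which a draw lies in $W$. By (3.2), there is $\bar t\in E_{j-1}\cap W$. This index cannot have entered after time $\theta$, so it belongs to all of $E_\theta,\dots,E_{j-1}$. The draw $t_j$ is therefore counted by $Y(\delta)$ for the chain obtained by freezing $\bar t$ at time $\theta$.

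For each time $\theta<\sigma$ with $t_\theta\in W$, there are at most $d$ such frozen chains. By induction, their counts have total conditional expectation at most $d\kappa_{d-1}\Lambda(\delta)^{d-1}$. It follows that
$$\mathbb E\,Y(\delta)\le2\beta_d\big(1+d\kappa_{d-1}\Lambda(\delta)^{d-1}\big).$$

For a general starting point, apply this estimate between the times $\sigma(2^{i+1}\delta)$ and $\sigma(2^i\delta)$, for $0\le i<\lceil\log_2(1/\delta)\rceil$. Summing proves the claim with $\kappa_d:=2\beta_d(1+d\kappa_{d-1})$. □

We can now bound both the cost and the error of Algorithm 1.

**Theorem 3.5.** *There is a constant $K_n$, depending only on $n$, with the following properties.*

i) *In expectation, Algorithm 1 makes at most $K_nN$ draws and solves at most $K_n(1+\log N)^n$ subproblems. In particular, it stops almost surely.*

ii) *For every $s>0$, its output $v$ satisfies*
$$\mathbb P\{p(v)>s/N\}\le K_n\frac{s}{\exp(s)-1}.$$

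*Proof.* i) Put $\delta:=1/(2N)$, and divide the unstopped chain into rounds. A round first runs until the violation probability is at most $\delta$. It then continues until a violated draw occurs or $N$ further draws have been made.

With conditional probability at least $(1-\delta)^N\ge1/2$, none of these $N$ draws is violated. In that case Algorithm 1 has stopped by the end of the round. The expected number of rounds needed is therefore at most $2$.

By Propositions 3.3 and 3.4, each round has, in conditional expectation, at most $(2\beta_n+1)N$ draws and at most $\kappa_n\Lambda(\delta)^n+1$ violated draws. One subproblem is solved at Step 0 and one for each violated draw. This proves i).

ii) Condition on reaching $v^r$, and put $p_r:=p(v^r)$. This point is accepted with probability $a_r=(1-p_r)^N$. If $p_r>0$, the expected number of draws spent on it is $m_r=(1-a_r)/p_r$. The function $y/(\exp(y)-1)$ is decreasing, so $p_r>s/N$ implies
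$$\frac{a_r}{m_r}\le\frac{p_r}{\exp(Np_r)-1}\le\frac1N\cdot\frac{s}{\exp(s)-1}.$$
Multiply by $m_r$, sum over the visited points with $p_r>s/N$, and take expectations. The bound on the number of draws in i) gives the result. □

## 4 Regularized exchange method with random indices

### 4.1 Algorithm

We now let the regularization parameter tend to zero.

**Algorithm 2 (Randomized regularized exchange method)**

**Step 0.** Choose positive numbers $\varepsilon_k\to0$, positive integers $N_k$, and $T^0\subseteq T$ with $|T^0|\le n$. Set $k:=0$.

**Step 1.** Run Algorithm 1 with $\varepsilon=\varepsilon_k$, $N=N_k$ and $E^0=T^k$, using fresh draws. Denote its output by $x^{k+1}$ and $T^{k+1}$.

**Step 2.** Increase $k$ by one and go to Step 1.

The method evaluates $A$ and $b$ only at the initial and the sampled indices. It never holds more than $n+1$ indices at once.

### 4.2 Global convergence without global search

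In the main theorem, the tolerance of [10] is replaced by a quantity that the algorithm does not have to verify.

**Theorem 4.1.** *Suppose that Assumption S holds. Let $s_k>0$, and put $\gamma_k:=\omega(s_k/N_k)$. Then Algorithm 2 has the following properties.*

i) *In expectation, its $k$-th outer iteration makes at most $K_nN_k$ draws and solves at most $K_n(1+\log N_k)^n$ subproblems. Each subproblem has at most $n+1$ conic constraints.*

ii) *Let $s_k\ge2\log(k+2)$ and $\gamma_k\to0$. Then, with probability one, every accumulation point of $\{x^k\}$ solves (1.1), the sequence is bounded if $\gamma_k=O(\varepsilon_k)$, and $x^k\to x^*$ if $\gamma_k=o(\varepsilon_k)$.*

iii) *If $s_k\to\infty$ and $\gamma_k=o(\varepsilon_k)$, then $x^k\to x^*$ in probability.*

*Proof.* Part i) is Theorem 3.5 i), applied conditionally on the earlier outer iterations.

Let $\mathcal G_k$ be the event $p(x^{k+1})\le s_k/N_k$. The point $x^{k+1}$ solves $\mathrm{CP}(\varepsilon_k,T^{k+1})$, for which $x^*$ is feasible. Together with Lemma 2.1, this shows that $y^k:=x^{k+1}$ satisfies (2.1) on $\mathcal G_k$. By Theorem 3.5 ii),
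$$1-\mathbb P(\mathcal G_k)\le K_n\frac{s_k}{\exp(s_k)-1}.$$

In case ii), these probabilities are summable. By the Borel–Cantelli lemma, (2.1) holds almost surely for all large $k$, and Lemma 2.2 applies.

In case iii), $\mathbb P(\mathcal G_k)\to1$. Moreover, the supremum of $\|y-x^*\|$ over all $y$ satisfying the $k$-th pair of inequalities (2.1) tends to zero. Otherwise we could select a sequence contradicting Lemma 2.2 (c). The assertion follows. □

By Lemma 2.1, suitable sample sizes exist for all continuous data. For Hölder data they are explicit.

**Corollary 4.2.** *Suppose that Assumptions S and H hold. If $N_k\varepsilon_k^{\ell/\alpha}\to\infty$, then $x^k\to x^*$ in probability. If $N_k\varepsilon_k^{\ell/\alpha}/\log(k+2)\to\infty$, then $x^k\to x^*$ almost surely.*

*Proof.* Take $s_k=(N_k\varepsilon_k^{\ell/\alpha})^{1/2}$ in the first case and $s_k=2\log(k+2)$ in the second. In both cases, Lemma 2.1 gives $\gamma_k=o(\varepsilon_k)$. □

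For example, let $\varepsilon_k=2^{-k}$. If Assumption H holds with $\alpha=1$, we may take $N_k=2^{(\ell+1)k}$, and outer iteration $k$ solves $O(k^n)$ subproblems in expectation. The choice $N_k=2^{k^2}$ works for every $\alpha$ and needs $O(k^{2n})$ subproblems.

If the test of [10] is available, no knowledge of $\omega$ is needed, and the assumptions on the problem for convergence are just those of [10].

**Theorem 4.3.** *Suppose that Assumption S holds, and prescribe positive numbers $\gamma_k\to0$. In outer iteration $k$, modify Step 1 of Algorithm 1 as follows: stop if $h(v^r)\le\gamma_k$, and otherwise draw until an index in $V(v^r)$ appears. Then, almost surely, all inner loops are finite and $\{x^k\}$ has properties (a)–(c) of Lemma 2.2.*

*If Assumption H also holds, then the expected number of subproblems in outer iteration $k$ is*
$$O\big(\log^n(1/(\varepsilon_k\gamma_k))\big)\qquad(k\to\infty),$$
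*where the constant may depend on the problem.*

*Proof.* Every inner iterate $v$ satisfies $f_{\varepsilon_k}(v)\le f_{\varepsilon_k}(x^*)$. Since $f$ has an affine minorant, this gives a deterministic bound $\|v\|\le\rho_k$ with $\rho_k=O(1/\varepsilon_k)$.

Choose $\delta_k\in(0,1)$ with $(1+\rho_k)\omega(\delta_k)\le\gamma_k$. By Lemma 2.1, the inner loop stops no later than time $\sigma(\delta_k)$. By Propositions 3.3 and 3.4, it is almost surely finite and solves at most $1+\kappa_n\Lambda(\delta_k)^n$ subproblems in expectation. Under Assumption H, we can take $\delta_k$ to be a constant multiple of $(\varepsilon_k\gamma_k)^{\ell/\alpha}$. Finally, the outputs satisfy (2.1), so Lemma 2.2 applies. □

## 5 Sharpness of the bounds

We first show that the sample size in Corollary 4.2 cannot be reduced.

**Proposition 5.1.** *Let $T=[0,1]^\ell$ with the uniform measure, and let $\alpha\in(0,1]$, $T^0=\emptyset$ and $N_{k+1}\ge2N_k$. Algorithm 2 converges in probability to the least-norm solution of every solvable problem satisfying Assumptions S and H with exponent $\alpha$ if and only if $N_k\varepsilon_k^{\ell/\alpha}\to\infty$.*

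*Proof.* Sufficiency is Corollary 4.2. For necessity, put $u(t):=\|t\|_\infty^\alpha$ and consider
$$\text{Minimize }x_2\quad\text{subject to }\ u(t)x_1+x_2\ge0\quad(t\in T).$$
The point $(0,1)$ is strictly feasible, and $x^*=0$. For nonempty finite $G$, let $u:=\min_{t\in G}u(t)$. The solution of $\mathrm{CP}(\varepsilon,G)$ is the projection of $(0,-1/\varepsilon)$ onto its feasible set, namely
$$x(G)=\frac{(u,-u^2)}{\varepsilon(1+u^2)}.$$
Hence $\|x(G)\|\ge u/(2\varepsilon)$. We also have $\|x(\emptyset)\|=1/\varepsilon$.

Suppose that $N_k\varepsilon_k^{\ell/\alpha}\le D$ along a subsequence. By Theorem 4.1 i) and Markov's inequality, outer iterations $0,\dots,k$ use at most $4K_2N_k$ draws with probability at least $1/2$.

Choose $c>0$ with $4K_2Dc^{\ell/\alpha}\le1/4$. Along the subsequence, the probability that one of the first $4K_2N_k$ draws has $u(t)<c\varepsilon_k$ is at most $1/4$. Thus
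$$\|x^{k+1}\|\ge\min\{c/2,\,1/\varepsilon_k\}$$
with probability at least $1/4$, and convergence in probability fails. □

The estimate for $x(G)$ holds for every subset of the drawn indices. Storing all of them would therefore not improve the threshold.

We turn to the exponent $n$. For a linear program $\min\{c^\top x\mid a_i^\top x\ge b_i,\ 1\le i\le q\}$ in $\mathbb R^n$, a dual feasible basis is a set of $n$ constraints with independent normals whose conic hull contains $c$. The program is dual nondegenerate if the multipliers of every such basis are positive.

**Corollary 5.2.** *Consider a feasible, dual nondegenerate linear program. Start the dual simplex method at any dual feasible basis, and choose each entering constraint uniformly among the violated ones. The expected number of pivots is at most $\kappa_n(2+\lceil\log_2q\rceil)^n$.*

*Proof.* There are finitely many dual feasible bases $B$. Let $x_B$ denote the vertex of $B$. For small $\varepsilon>0$, every vector $c+\varepsilon x_B$ is a positive combination of the normals in $B$. Hence $x_B$ solves $\mathrm{CP}(\varepsilon,B)$.

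A pivot with entering constraint $i$ gives a dual feasible basis $B'\subseteq B\cup\{i\}$ whose vertex satisfies the leaving constraint. Thus $x_{B'}$ also solves $\mathrm{CP}(\varepsilon,B\cup\{i\})$. Generating the entering constraints by uniform draws from $\{1,\dots,q\}$ therefore gives an $n$-chain. Apply Proposition 3.4 with $\delta=1/(2q)$, noting that $p(x)\le\delta$ means that $x$ is feasible. □

In geometric form, this is the process of one line and $q$ points in $\mathbb R^n$. Milatz [7] showed that, for each fixed $n$, it can need $\Omega(\log^nq)$ expected pivots. The worst-case order is therefore $\Theta(\log^nq)$, and the exponent in Proposition 3.4 cannot be lowered.

## 6 Concluding remarks

Under the Slater condition, the regularized explicit exchange method retains its convergence to the least-norm solution when the global search is replaced by sufficiently many random tests. Keeping only $n$ indices between exchanges costs at most a dimension-dependent factor in the number of draws, and the expected number of subproblems is polylogarithmic in the sample size.

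These are fixed-dimension results. The constant $K_n$ given by our proof grows more than doubly exponentially in $n$. Methods that reweight constraints or maintain a localization body have a much better dependence on $n$. In addition, the sampling effort grows like $\varepsilon_k^{-\ell/\alpha}$, as Proposition 5.1 shows it must for this scheme, and choosing $N_k$ without the global test requires some bound on $\omega$. Finding the true dependence of $K_n$ on $n$ remains open.
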